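# Optimality bounds for the rank-one decomposition of BN2O networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a BN2O network, independent binary causes determine a layer of findings through noisy-or gates. Savicky and Vomlel proved that the base graph of the rank-one decomposition never needs larger junction tree tables than the graph produced by parent divorcing. We compare it with all exact transformations that keep the original variables, add auxiliary ones, and use one graph for all parameter values. The original inequalities hold without loss for every gate-by-gate transformation. They also hold for every nonnegative transformation that stores each edge parameter in a single table containing the parent. If the latter transformations may have negative entries, the logarithm of the largest table size can drop by a factor of at most $3/\omega$, where $\omega$ is the exponent of matrix multiplication. For arbitrary nonnegative transformations the factor is at most $2$. Both constants are optimal. With neither restriction the factor is at most $1+3/\omega\le 5/2$. Each bound comes with a polynomial-time conversion of elimination orderings.

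## 1 Introduction

A BN2O network has two levels of binary variables. Those in the top level are independent, and each variable in the bottom level is a noisy-or of some of them. Before inference, the gates are usually rewritten with auxiliary variables, for instance by parent divorcing (PD) [10] or by rank-one decomposition (ROD) [7, 12]. The resulting graph is then triangulated. The cost of inference is measured by the total table size ($tts$) of its cliques or by their maximum table size ($mts$). For binary variables, $mts=2^{tw+1}$, where $tw$ is the treewidth.

Savicky and Vomlel [13, Theorem 2] showed how to convert any elimination ordering of the PD graph into an ordering of the base ROD (BROD) graph without increasing $tw$ or $tts$. Their proof exhibits the BROD graph as a minor of the PD graph. It leaves open how much could be gained by other transformations, especially those that encode many gates together and need not contain this minor.

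We study this question for all transformations that represent the joint distribution exactly and use one graph for all parameter values. A transformation is called *local* if it treats each gate separately. It is called *anchored* if the parameter of each edge enters only one table and this table contains the parent. PD and ROD have both properties. An anchored transformation may combine the gates in any way, using any number of auxiliary variables with any finite state spaces.

In Section 2 we prove inequalities $mts(G)\le mts(H)^c$, where $G$ is the BROD graph and $H$ is the graph of the competing transformation. Table 1 lists the exponents. Where the exponent is $1$, the inequality also holds for $tts$, so the theorem of [13] is a special case. In Section 3 we show that every exponent except the last is optimal. In particular, a nonlocal transformation with negative entries can have an exponentially smaller total table size than ROD.

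**Table 1.** The least $c$ such that $mts(G)\le mts(H)^c$ for all BN2O graphs and all transformations in the class.

| Transformations | Nonnegative tables | Real tables |
|---|---|---|
| local | $1$ | $1$ |
| anchored | $1$ | $3/\omega$ |
| unrestricted | $2$ | between $2$ and $1+3/\omega$ |

Bounding the size of a separator by a rank or rectangle argument is an established method, both in knowledge compilation [1, 6, 9] and for tensor networks [2]. In the unrestricted case it gives the exponent $3$ when combined with Vatshelle's inequality $tw+1\le 3\,mmw$ for maximum matching width [8, 15]. Austrin, Kaski, and Kubjas [2] use it to obtain lower bounds in terms of branchwidth, which can differ from treewidth by a factor of $3/2$.

We obtain our constants by considering all branches at a clique simultaneously. For unrestricted transformations we also use the fact that the edges between these branches form a bipartite graph. Nested minimum covers of two-sided cuts appear in [8, 11], and our Lemma 5 adapts that idea to partitions with more sides. Three-block lower bounds for the asymptotic rank of graph tensors are studied in [16].

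## 2 Transformations of BN2O networks

We start with the networks and the measures of size. The symbol $[\cdot]$ equals $1$ if the enclosed condition holds and $0$ otherwise, and $0^0=1$.

**Definition 1.** A BN2O graph is a bipartite graph $G=(U\cup V,E)$ with edges directed from $U$ to $V$. We assume that $V\ne\emptyset$ and that each $v\in V$ has a nonempty parent set $pa(v)$. Parameters $p_u,q_v,q_{uv}\in[0,1]$ define the distribution

$$P(x)=\prod_{u\in U}P(x_u)\prod_{v\in V}P(x_v\mid x_{pa(v)}),\qquad x\in\{0,1\}^{U\cup V},$$

where $P(x_u=1)=p_u$ and $P(x_v=0\mid x_{pa(v)})=q_v\prod_{u\in pa(v)}q_{uv}^{x_u}$. The parameter $q_v$ describes the leak of the gate.

ROD introduces a binary variable $w_v$ for each gate and uses the identity

$$P(x_v\mid x_{pa(v)})=\sum_{w_v}\psi_v(x_v,w_v)\prod_{u\in pa(v)}q_{uv}^{x_uw_v},\tag{1}$$

where $\psi_v(x_v,0)=x_v$ and $\psi_v(x_v,1)=(1-2x_v)q_v$. Each node $v$ is then adjacent only to $w_v$ and accounts for one table of size $4$. Deleting these pendant nodes gives the BROD graph. After renaming $w_v$ to $v$, this is the undirected version of $G$, and we denote it by $G$ as well.

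**Definition 2.** Let $H$ be an undirected graph whose nodes are variables with finitely many states, at least two each. The table size $s(C)$ of a node set $C$ is its number of joint states. For an elimination ordering $f$, let $H^f$ be the triangulation obtained by processing the nodes in this order and joining the later neighbors of each. Then $tts(H^f)$ is the sum and $mts(H^f)$ the maximum of $s(C)$ over the cliques (maximal complete sets) $C$ of $H^f$, and $tw(H^f)$ is the maximum of $|C|-1$. The minima over $f$ are denoted by $tts(H)$, $mts(H)$, and $tw(H)$.

**Definition 3.** A *transformation* of $G$ consists of a graph $H$ as in Definition 2, containing the binary variables $U\cup V$, and a list of complete sets of $H$, called scopes, that cover its nodes. For every choice of the parameters it supplies a real table $\phi_i$ on the $i$-th scope, so that

$$P(x)=\sum_h\prod_i\phi_i(x,h).\tag{2}$$

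Here $h$ ranges over the joint states of the auxiliary nodes, that is, those outside $U\cup V$.

**Definition 4.** A transformation is

- *nonnegative* if all table entries are always nonnegative;
- *anchored* if for each $(u,v)\in E$ there is a table $\phi_{uv}$ whose scope contains $u$, and no other table depends on $q_{uv}$ (one table may serve several edges);
- *local* if its tables are the priors $P(x_u)$ and one family for each $v\in V$, where the family involves only $v$, its parents, and auxiliary nodes of its own, and its product summed over these auxiliary nodes is $P(x_v\mid x_{pa(v)})$.

The original network, with its moral graph, has all three properties. So does parent divorcing along arbitrary trees.

The algorithms below receive $G$, $H$, the scopes, an ordering of $H$, and, where relevant, the indices of the tables $\phi_{uv}$ or the division into families. They never read table entries.

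**Definition 5.** A tree decomposition of a graph is a tree $T$ with a node set, called a bag, at each vertex. Every edge of the graph must lie in a bag, and the vertices whose bags contain a given node must form a nonempty subtree.

We use the following standard facts (see, e.g., [4]). Every complete set lies in a bag. Making all bags complete gives a triangulated graph. The cliques of a triangulated graph are the bags of a tree decomposition, called a junction tree. A junction tree and a perfect elimination ordering of such a graph can be found in polynomial time. Taking a minor does not increase treewidth.

**Lemma 1.** *Suppose that each bag of a given tree decomposition of $G$ is contained in one of the sets $D_1,\dots,D_r\subseteq U\cup V$. Then we can find in polynomial time an ordering $g$ with*

$$mts(G^g)\le\max_i2^{|D_i|},\qquad tts(G^g)\le\sum_i2^{|D_i|}.$$

*Proof.* Make all bags complete and let $g$ be a perfect elimination ordering of the resulting graph. This graph contains $G^g$, so every clique of $G^g$ lies in some $D_i$. This proves the first inequality.

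Deleting an edge from any graph does not increase the sum of $2^{|C|}$ over its cliques [13, Lemma 5]. The cliques of $G^g$ inside $D_i$ are cliques of the subgraph induced by $D_i$, which arises from the complete graph on $D_i$ by edge deletions. Hence they contribute at most $2^{|D_i|}$ in total. □

Let $R(n_1,n_2,n_3)$ be the real rank of the tensor for multiplying an $n_1\times n_2$ matrix by an $n_2\times n_3$ matrix. The exponent $\omega$ is the infimum of all $\beta$ with $R(n,n,n)=O(n^\beta)$. It satisfies $2\le\omega<2.372$ [14]. We need the classical inequality

$$R(n_1,n_2,n_3)\ge(n_1n_2n_3)^{\omega/3},\tag{3}$$

which also holds with complex border rank in place of $R$ [5, Chapter 15].

**Lemma 2.** *Let binary arguments $a_1,b_1,\dots,a_k,b_k$ be divided into groups, possibly empty, so that $a_i$ and $b_i$ are always in different groups. Suppose that*

$$\prod_{i=1}^k[a_i=b_i]=\sum_{c=1}^m\prod_jF_{c,j},$$

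*where $F_{c,j}$ is a real function of the arguments in group $j$. If all these functions are nonnegative, or if there are two groups, then $m\ge2^k$. If there are at most three groups, then $m\ge2^{\omega k/3}$.*

*Proof.* Let the functions be nonnegative. For each $y\in\{0,1\}^k$, some term is positive at $a=b=y$. Suppose that the same term is positive for $y$ and $y'$, where $y_i\ne y'_i$. Take the arguments in the group of $a_i$ from $y'$ and all others from $y$. The term remains positive although $a_i\ne b_i$, a contradiction. Thus $m\ge 2^k$.

For two groups, the left side is an identity matrix of order $2^k$ and each term has rank at most one.

For three groups, let $k_1,k_2,k_3$ count the pairs $(a_i,b_i)$ joining each of the three pairs of groups. The left side is the matrix multiplication tensor with dimensions $2^{k_1},2^{k_2},2^{k_3}$, so (3) applies. Fewer groups can be padded with empty ones. □

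To apply this lemma, we add to a transformation an *evidence table* $[x_z=a_z]$ with scope $\{z\}$ for each $z\in U\cup V$. The product of all tables, summed over all variables, is then $P(a)$.

**Definition 6.** A *placement* is a tree decomposition of $H$, with tree $T$ and bags $C_t$, together with an assignment of every table, including the evidence tables, to a vertex whose bag contains its scope. The *groups at $t$* are formed as follows. The tables placed in one component of $T-t$ form one group, and each table placed at $t$ forms a group by itself.

A junction tree of $H^f$ yields a placement, since scopes are complete. It also yields a *ternary placement*. For this, put each table at a new leaf whose bag is its scope, attached to a clique containing that scope. Then replace each vertex of degree greater than three by a tree of copies of degree three. In a ternary placement there are at most three groups at each vertex, and $s(C_t)\le mts(H^f)$ for all $t$.

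**Lemma 3.** *For every vertex $t$ of a placement,*

$$P(a)=\sum_c\prod_jF_{c,j},$$

*where $c$ ranges over the $s(C_t)$ states of $C_t$. The factor $F_{c,j}$ is determined by $c$ and the tables in the $j$-th group at $t$, and it is nonnegative if those tables are. A term vanishes if $c$ disagrees with $a$ on a node of $U\cup V$.*

*Proof.* A variable outside $C_t$ occurs in the bags of only one component of $T-t$, and hence in only one group. Fix the state $c$, and let $F_{c,j}$ be the product of the tables in group $j$, summed over their variables outside $C_t$. The formula follows by distributivity. If $c$ disagrees with $a$ on $z$, the evidence table of $z$ is a zero factor. □

We first treat anchored transformations. For $v\in V$, let $T_v$ be the union of the paths in $T$ from the evidence table of $v$ to the tables $\phi_{uv}$, $u\in pa(v)$. Put

$$B_t=(C_t\cap U)\cup\{v\in V:t\in T_v\}.$$

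**Lemma 4.** *For a placement of an anchored transformation, the sets $B_t$ form a tree decomposition of $G$. If the transformation is nonnegative, then $2^{|B_t|}\le s(C_t)$. If there are at most three groups at $t$, then $2^{\omega|B_t|/3}\le s(C_t)$.*

*Proof.* The vertices whose bags contain $u\in U$ form a nonempty subtree, and so does each $T_v$. The edge $\{u,v\}$ lies in the bag at the vertex holding $\phi_{uv}$. Hence we have a tree decomposition.

Fix $t$ and let $K=B_t\cap V$. For each $v\in K$, choose a parent $u(v)$ such that the path from the evidence table of $v$ to $\phi_{u(v)v}$ contains $t$. These two tables are in different groups at $t$.

For $b\in\{0,1\}^K$, set $q_{u(v)v}=1-b_v$ for $v\in K$, and set all other parameters to $1$. Fix $a_u=1$ for $u\in U$ and $a_v=0$ for $v\in V\setminus K$. Then

$$P(a)=\prod_{v\in K}[a_v=b_v].$$

The argument $a_v$ affects only the evidence table of $v$, and $b_v$ affects only $\phi_{u(v)v}$. Lemma 3 therefore gives an expression of the form required in Lemma 2. Only the states $c$ that equal $1$ on $C_t\cap U$ contribute, so we may take

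$$m=s(C_t)/2^{|C_t\cap U|}.$$

Lemma 2 gives $m\ge2^{|K|}$ in the nonnegative case and $m\ge2^{\omega|K|/3}$ for at most three groups. Both claims follow, since $|B_t|=|C_t\cap U|+|K|$ and $\omega\le3$. □

**Theorem 1.** *Let a transformation of $G$ with graph $H$ be either (a) anchored and nonnegative, or (b) local. From any elimination ordering $f$ of $H$ we can construct in polynomial time an ordering $g$ of the BROD graph such that*

$$mts(G^g)\le mts(H^f)\qquad\text{and}\qquad tts(G^g)\le tts(H^f).$$

*If the auxiliary variables are binary, then in particular $tw(G^g)\le tw(H^f)$.*

*Proof.* In case (a), apply Lemma 4 to a junction tree of $H^f$, and then apply Lemma 1.

In case (b), we extend the minor argument of [13]. Let $K_v$ be the component containing $v$ in the subgraph of $H$ induced by $v$ and the auxiliary nodes of its family. Suppose that some $u\in pa(v)$ has no neighbor in $K_v$. Every scope of the family that meets $K_v$ is then contained in $K_v\cup(pa(v)\setminus\{u\})$. Summing these tables and the remaining ones separately gives $P(x_v\mid x_{pa(v)})=\alpha\beta$, where $\alpha$ does not depend on $x_u$ and $\beta$ does not depend on $x_v$. When all parameters equal $1/2$, these probabilities are positive, so the odds of $x_v$ do not depend on $x_u$. This contradicts Definition 1.

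Thus the sets $K_v$ are disjoint and connected, and each is adjacent to all parents of $v$. For a junction tree of $H^f$ with cliques $C_t$, the sets $(C_t\cap U)\cup\{v:K_v\cap C_t\ne\emptyset\}$ therefore form a tree decomposition of $G$. Each has at most $|C_t|$ nodes, and $2^{|C_t|}\le s(C_t)$. Lemma 1 completes the proof. □

**Theorem 2.** *For every anchored transformation of $G$ with graph $H$ and every ordering $f$ of $H$, we can construct in polynomial time an ordering $g$ with*

$$mts(G^g)\le mts(H^f)^{3/\omega}.$$

*Proof.* Apply Lemma 4 to a ternary placement, and then apply Lemma 1. □

In an unrestricted transformation, every table may depend on every parameter, so a different decomposition of $G$ is needed. Take a placement in which the evidence table of each $z$ is at its own leaf $\ell(z)$ with bag $\{z\}$. Subdivide every edge $tt'$ of the tree by a *separator vertex* with bag $C_t\cap C_{t'}$. The result is again a placement, and we denote its tree by $T$.

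For a vertex $t$ of $T$, let $E_t$ be the set of edges $\{u,v\}$ of $G$ for which the path from $\ell(u)$ to $\ell(v)$ contains $t$. A *cover* of $E_t$ is a set of nodes meeting all these edges. Give the $i$-th of the $n$ nodes of $G$ the weight $2^n+2^{i-1}$. The cover of minimum weight is then unique and has minimum cardinality. Since $G$ is bipartite, it can be found in polynomial time by a minimum cut computation. Let $Y_t$ be this cover, except that $Y_{\ell(z)}=\{z\}$.

**Lemma 5.** *Give each vertex $t$ of $T$ the bag $Y_t$, and subdivide each edge $tt'$ by a vertex with bag $Y_t\cup Y_{t'}$. The result is a tree decomposition of $G$.*

*Proof.* Let $e$ be a separator vertex and $t$ a neighbor of $e$. Let $A$ consist of the nodes $z$ for which $\ell(z)$ lies in the component of $T-t$ containing $e$. We claim that

$$Y_t\cap A\subseteq Y_e\qquad\text{and}\qquad Y_e\setminus A\subseteq Y_t.\tag{4}$$

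If $t=\ell(z)$, then $A$ contains all nodes except $z$, and (4) is immediate. Otherwise, note that $E_e$ consists of the edges with exactly one end in $A$, that $E_e\subseteq E_t$, and that the other edges of $E_t$ have no end in $A$. Define

$$\begin{aligned}
Y'&=(Y_t\cap Y_e\cap A)\cup((Y_t\cup Y_e)\setminus A),\\
Y''&=((Y_t\cup Y_e)\cap A)\cup((Y_t\cap Y_e)\setminus A).
\end{aligned}$$

An edge of $E_e$ is covered by both $Y_t$ and $Y_e$. If one of its ends is outside $Y_t\cup Y_e$, the other is in $Y_t\cap Y_e$. Hence both $Y'$ and $Y''$ cover $E_e$. Since $Y'$ contains $Y_t\setminus A$, it covers all of $E_t$.

The weights of $Y'$ and $Y''$ have the same sum as those of $Y_t$ and $Y_e$. By minimality and uniqueness, $Y'=Y_t$ and $Y''=Y_e$. This implies (4).

By (4), if $z\in Y_t$ for any vertex $t\ne\ell(z)$, then $z$ also belongs to the set at the next vertex toward $\ell(z)$. So the bags containing $z$ form a nonempty subtree.

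Finally, let $\{u,v\}$ be an edge of $G$. Along the path from $\ell(u)$ to $\ell(v)$, each $Y_t$ contains $u$ or $v$. The first contains $u$ and the last contains $v$, so the union of some two consecutive sets contains both. □

**Lemma 6.** *If the transformation is nonnegative, or if $t$ is a separator vertex, then $2^{|Y_t|}\le s(C_t)$. If there are at most three groups at $t$, then $2^{\omega|Y_t|/3}\le s(C_t)$.*

*Proof.* For $t=\ell(z)$ we have $2^{|Y_t|}=2=s(C_t)$. For any other $t$, König's theorem gives a matching $N\subseteq E_t$ with $|N|=|Y_t|$. The theorem applies for any number of branches at $t$, because $G$ itself is bipartite.

Set all $p_u=1/2$, set $q_{uv}=0$ on $N$, and set the remaining parameters to $1$. Fix $a_z=0$ for every unmatched node. Then

$$P(a)=2^{-|U|}\prod_{\{u,v\}\in N}[a_u=a_v].$$

The parameters are now constants, and the evidence tables of each matched pair are in different groups at $t$. There are two groups at a separator vertex. All claims follow from Lemmas 3 and 2. □

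**Theorem 3.** *For every transformation of $G$ with graph $H$ and every ordering $f$ of $H$, we can construct in polynomial time an ordering $g$ with*

$$mts(G^g)\le mts(H^f)^{1+3/\omega}.\tag{5}$$

*If the transformation is nonnegative, we can instead achieve*

$$mts(G^g)\le\tfrac12\,mts(H^f)^2\qquad\text{and}\qquad tts(G^g)\le tts(H^f)^2.\tag{6}$$

*For binary auxiliary variables, (6) gives $tw(G^g)\le2\,tw(H^f)$.*

*Proof.* Let $M=mts(H^f)$. For (5), start from a ternary placement. Every edge of $T$ has a separator vertex as one end. By Lemma 6, every bag in Lemma 5 has table size at most $M\cdot M^{3/\omega}$, and Lemma 1 applies.

For (6), start from a junction tree of $H^f$ and attach the leaves $\ell(z)$. Write $m_t=s(C_t)$ for its clique vertices. Each bag in Lemma 5 is contained in a set of one of two kinds.

- The set $Y_t\cup Y_e$, where $e$ separates clique vertices $t$ and $t'$. Since $C_e$ is a proper subset of $C_{t'}$, Lemma 6 bounds its table size by $m_tm_{t'}/2$.
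- The set $Y_t\cup\{z\}$, where $\ell(z)$ is attached to $t$. By (4), it contains all bags between $t$ and $\ell(z)$. Its table size is at most $2m_t$.

If $H$ had no edge, the variables $U\cup V$ would be independent for all parameter values, which is false. Hence $M\ge4$, and both kinds have table size at most $M^2/2$.

If $n_t$ leaves are attached to $t$, then $2n_t\le2^{n_t}\le m_t$. The sum of the table sizes of all the listed sets is therefore at most

$$\sum_tm_t\Big(m_t+\sum_{t'\ne t}m_{t'}\Big)=tts(H^f)^2.$$

Lemma 1 gives (6). □

A triangulated graph on $n$ nodes has at most $n$ cliques. Thus Theorem 2 and (5) also give $tts(G^g)\le |U\cup V|\cdot tts(H^f)^c$, with $c=3/\omega$ and $c=1+3/\omega$, respectively.

The proof of (5) uses special parameter values. The bound nevertheless applies to a graph designed for a single typical network.

**Corollary 1.** *For every $G$, the following holds for all parameter vectors outside a set of Lebesgue measure zero. If this one distribution has a representation (2) by real tables on complete sets of a graph $H$, then $mts(G)\le mts(H)^{1+3/\omega}$.*

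*Proof.* Divide $U\cup V$ into at most three groups and view $P$ as a tensor with one index for each group. Tensors of complex border rank at most $m$ form an algebraic set, and the entries of $P$ are polynomials in the parameters. Hence $P$ has border rank at most $m$ either for all parameter vectors or only on a null set. Discard these null sets for all divisions and all $m$.

For a remaining parameter vector, follow the proof of (5). Lemma 3 shows that $P$, divided according to the groups at $t$, has rank at most $s(C_t)$. Its border rank is therefore at most $s(C_t)$ for every parameter vector, including the one used in Lemma 6. Fixing arguments does not increase border rank, and the bounds of Lemma 2 for two and three groups hold for border rank. So the required conclusions of Lemma 6 remain valid. □

## 3 Transformations attaining the bounds

The exponent $1$ is attained at arbitrarily large widths. Take $k\ge3$ top nodes and one bottom node for each pair of them. The moral graph has $mts=2^k$, and the BROD graph has the complete graph $K_k$ as a minor.

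For the other two constructions we give the tables and a tree decomposition in which every scope lies in a bag. The graph $H$ is obtained by making the bags complete. It is triangulated, and each of its cliques is a bag.

### Transformation by fast matrix multiplication

The construction combines the division into three blocks used by Williams [17] with the tensor network for fast matrix multiplication described in [2].

**Proposition 1.** *For every $\varepsilon>0$ and infinitely many $k$, there is a BN2O graph $G$ with $O(k^2)$ nodes and $mts(G)\ge2^{3k}$ that has an anchored transformation with $tts(H)=O(2^{(\omega+\varepsilon)k})$.*

*Proof.* Fix $d\ge1$ such that $R=R(2^d,2^d,2^d)\le2^{(\omega+\varepsilon/2)d}$, and let $k=dr$. By (3), $R\ge4^d$. Let $V$ consist of three blocks $V_1,V_2,V_3$ of size $k$, with indices taken modulo three. For every pair of nodes of $V$, create a top node with exactly these two children. The graph has a $K_{3k}$ minor, so $mts(G)\ge2^{3k}$.

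Write $P$ using (1). Assign each $v\in V_i$ to the index $i$, and assign each $u$ to an index $i$ such that both its children are in $V_i\cup V_{i+1}$. For each $i$, introduce a copy $y_i$ of the vector $(w_v)_{v\in V_i}$ and a copy $z_i$ of $(w_v)_{v\in V_{i+1}}$. Use these copies in $\psi_v$ if $v$ is assigned to $i$, and in $q_{uv}^{x_uw_v}$ if $u$ is assigned to $i$. Multiplying by $\prod_i[z_i=y_{i+1}]$ and summing over the copies gives $P$.

Cut each $y_i$ and $z_i$ into segments $y_{ij}$ and $z_{ij}$ of $d$ bits, $j=1,\dots,r$. By the definition of $R$, there are constant real tables $\alpha_i$ with

$$\prod_{i=1}^3[z_{ij}=y_{i+1,j}]=\sum_{h_j=1}^R\ \prod_{i=1}^3\alpha_i(h_j,y_{ij},z_{ij}).$$

Substituting this for every $j$ gives an anchored transformation.

The tree decomposition has a central bag $\{h_1,\dots,h_r\}$ with three paths attached. The $i$-th path has the bags

$$D_{ij}=\{y_{i1},z_{i1},\dots,y_{ij},z_{ij},\ h_j,\dots,h_r\},\qquad j=1,\dots,r,$$

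followed by a bag containing all bits of $y_i$ and $z_i$. To this last bag attach one leaf for each node of $G$ assigned to $i$. The leaf contains that node and the at most two copied bits used in its tables.

Every scope lies in a bag, and the bags containing any variable are connected. We have $s(D_{ij})=4^{dj}R^{r-j+1}\le R^{r+1}$, and the same bound holds for the central bag and the three last bags. Hence $tts(H)=O(rR^{r+1}+k^2)=O(2^{(\omega+\varepsilon)k})$. □

Thus the exponent $3/\omega$ in Theorem 2 is optimal, whatever the value of $\omega$. It is also optimal in the corresponding bound on $tts$. Since $\omega<3$, nonnegativity cannot be omitted from Theorem 1(a).

### Transformation by one-bit updates

The next lemma is a nonnegative variant of a familiar device from quantum circuit synthesis, where Gray codes are used to split a matrix into controlled one-bit operations [3].

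**Lemma 7.** *Let $y$ and $z$ be disjoint $k$-tuples of binary variables. There is a fixed list of scopes, using binary auxiliary variables, such that every nonnegative function $A(y,z)$ is a product of nonnegative tables on these scopes, summed over the auxiliary variables. The scopes fit in a tree decomposition that is a path, starts with the bag $y$, ends with the bag $z$, and has at most $k+2$ variables in each bag.*

*Proof.* We maintain a register of $k$ data bits and one flag. Initially the data bits are the variables $y$, and a unary table forces the flag to be $0$. A *step* replaces one register variable by a new variable. Its table is defined on the old register and the new variable, so its scope has size $k+2$.

List $\{0,1\}^k$ as $\delta_1,\dots,\delta_L$, where $L=2^k$, consecutive vectors differ in one bit, and $\delta_L=0$. For $j=1,\dots,L$, make the following steps.

1. Replace the flag. If the data bits have the value $\sigma$, the transition $0\to1$ has weight $A(\sigma,\sigma\oplus\delta_j)$. The transitions $0\to0$ and $1\to1$ have weight $1$, and $1\to0$ has weight $0$.
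2. If $j<L$, take the data bit in the position where $\delta_j$ and $\delta_{j+1}$ differ. Replace it by its exclusive-or with the flag, using a table with entries $0$ and $1$.

Finally, force the flag to be $1$, and copy the data bits into $z$ in $k$ further steps.

In a configuration of nonzero weight, the flag rises in exactly one round $j$. The data equal $y$ until then, and they end at $y\oplus\delta_j\oplus\delta_L=y\oplus\delta_j$. Thus $y$ and $z$ determine $j$ and the whole configuration, whose weight is $A(y,z)$.

The scopes of the steps, in order, together with the end bags $y$ and $z$, form the required path. □

**Proposition 2.** *For every $k\ge1$, there is a BN2O graph $G$ with $4k$ nodes and $tw(G)\ge2k-1$ that has a nonnegative transformation with binary variables and $tw(H)\le k+1$.*

*Proof.* Let $U=U_1\cup U_2$ and $V=V_1\cup V_2$, where all four blocks have size $k$. Put $pa(v)=U_1$ for $v\in V_1$ and $pa(v)=U$ for $v\in V_2$. Contracting a perfect matching between $U_1$ and $V_1$ and another between $U_2$ and $V_2$ gives $K_{2k}$. Hence $tw(G)\ge2k-1$.

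Write $V_2=\{v_1,\dots,v_k\}$. Let $z_{ij}$ be the output of the gate of $v_j$ restricted to the parents in $U_i$, with the leak included only for $i=1$. Let $A_i(x_{U_i},z_i)$ be the conditional probability of $z_i=(z_{i1},\dots,z_{ik})$ given $x_{U_i}$. Then

$$P(x_{V_2}\mid x_U)=\sum_{z_1,z_2}A_1(x_{U_1},z_1)\,A_2(x_{U_2},z_2)\prod_{j=1}^k[x_{v_j}=z_{1j}\vee z_{2j}].$$

Represent $A_1$ and $A_2$ by Lemma 7 with disjoint auxiliary variables, and keep the priors and the gates of $V_1$. Join the following bags into one path:

1. the bags $U_1\cup\{v\}$ for $v\in V_1$;
2. the path for $A_1$, from $U_1$ to $z_1$;
3. the bags $\{v_j,\ z_{1j},\dots,z_{1k},\ z_{21},\dots,z_{2j}\}$ for $j=1,\dots,k$;
4. the reversed path for $A_2$, from $z_2$ to $U_2$.

Every scope lies in a bag, each variable occupies consecutive bags, and no bag has more than $k+2$ variables. □

The bound $tw(G)\le2\,tw(H)$ of Theorem 3 is therefore attained up to an additive constant $3$, and anchoring cannot be omitted from Theorem 1(a). This construction has exponentially many auxiliary variables. It shows optimality of the exponent for $mts$, but not for $tts$.

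## 4 Conclusions

The guarantee of Savicky and Vomlel extends from parent divorcing to every local transformation and every anchored nonnegative one. Apart from the pendant tables of ROD, none of these gives a smaller maximum or total table size. Allowing negative entries in anchored transformations changes the optimal exponent for the maximum table size to $3/\omega$. Allowing unrestricted use of the parameters in nonnegative transformations changes it to $2$.

Two exponents remain undetermined. For unrestricted real transformations, the optimal exponent for $mts$ lies between $2$ and $1+3/\omega$. For unrestricted nonnegative transformations, we do not know whether the exponent $2$ for $tts$ can be lowered.
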